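# The Price of Constant Line Gains in Generation Dispatch for Lossy AC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how much a microgrid overpays when its dispatch controller models each line by a constant gain, the measured ratio of received to sent power. We assume unit voltage magnitudes, convex generation costs and zero minimum outputs, and we allow arbitrary topologies and capacity limits. We work in the network flow model, which omits the angle constraints around cycles. Consider a dispatch that is optimal for its own gains, and let $\nu$ be a line loading index of the order of the squared line angles. If all marginal costs lie within a factor $\kappa$ of each other and the controller's penalty weight is fixed, the worst-case ratio of its cost to the minimum cost tends to exactly $(1+\sqrt\kappa)/2$ as $\nu\to0$. For $\nu\le1/2$, we determine the worst case up to absolute constants. We also give a bound in terms of the measured losses, which is sharp as $\nu\to0$. Finally, if every generator reports the square root of its marginal cost, the excess cost falls to order $\nu^2$ times the value of the losses, and this order is exact.

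*Keywords:* economic dispatch, AC microgrids, networks with gains, loss factors, price of anarchy

## 1. Introduction

Controllers that coordinate distributed energy resources (DERs) need a model of the line losses. A convenient one assigns a gain to each line, which turns dispatch into a generalized network flow problem [1, 2]. Zholbaryssov, Fooladivanda and Domínguez-García [3] take the gain to be the ratio of received to sent power at the current operating point, and solve the resulting problem with a distributed algorithm that tolerates packet drops. Such gains can be read from two power meters, and they reproduce the current losses exactly. However, they describe average losses, whereas an optimal dispatch responds to marginal losses. A controller that keeps its gains up to date can therefore come to rest at the wrong dispatch. In this paper, we determine how costly that dispatch can be.

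Loss approximations in economic dispatch are usually compared on test systems (see, e.g., [4, 5]). The choice between average and marginal loss factors has also been debated in market design [6]. The rule of thumb that an average loss factor is about the square root of the marginal one comes from that debate, and is not ours. We are not aware of earlier worst-case guarantees for dispatch with average gains.

The closest theory is that of selfish routing, where traffic responds to average delays. There, equilibria minimize a distorted cost [7], and the price of anarchy is $4/3$ for affine delays [8]. Such bounds are independent of the topology [9], and extend to capacitated networks [10]. These results assume that flow is conserved and that delays add along a path. In our setting, gains multiply, and the true optimum is generally infeasible for the problem that the controller solves. The direct analogue of the routing argument values the losses at nodal prices, and gives no bound on the cost ratio once the losses are large (see Remark 1).

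In this work, we call an operating point *self-consistent* if it solves the controller's problem for its own gains. Let $C$ be its cost, $\Lambda$ its total loss, and $C^*$ the minimum cost. Let $L$ bound the marginal costs, and let $\Gamma L$ be the controller's penalty weight. Under the model of Section 2, we prove the following for self-consistent points.

- If the marginal costs lie in $[L/\kappa,L]$, then $C/C^*\le\frac{1+\sqrt\kappa}{2}(1+\nu\Gamma\sqrt\kappa)^2$. Radial networks attain the limit as $\nu\to0$. For $\nu\le1/2$, the worst case is of order $\max\{\sqrt\kappa,\nu\Gamma\kappa\}$.
- Without a positive lower bound on the marginal costs, $C-C^*\le(\frac12+\nu\Gamma)^2L\Lambda$. As $\nu\to0$, the sharp form of this bound is $C/C^*\le1+L\Lambda/(4C)$.
- If each DER replaces its marginal cost $c$ by $\sqrt{Lc}$, then $C-C^*\le\nu^2\Gamma^2L\Lambda$.

The displayed inequalities extend to arbitrary operating points with an additional residual term. To obtain them, we follow three steps. First, we prove an inequality for a single AC line. Second, we sum it over the network, using a nonlinear function of the controller's nodal prices as a dual certificate. Third, we choose this function, and construct networks showing that the choices are sharp.

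## 2. Preliminaries

In this section, we describe the network, the dispatch problem, and the problem that the controller solves in its place.

### 2.1. Physical Layer

Consider a network with $n$ buses, all with voltage magnitude 1 p.u. Line $e=(i,j)$ has series conductance $G_e>0$ and series susceptance $-B_e<0$; let $\rho_e=G_e/B_e$. When the angle difference across the line is $\theta$, the active power entering at $i$ and the active power leaving at $j$ are

$$x_e(\theta)=B_e\sin\theta+G_e(1-\cos\theta),\qquad y_e(\theta)=B_e\sin\theta-G_e(1-\cos\theta).\tag{1}$$

The loss is $\ell_e(\theta)=x_e(\theta)-y_e(\theta)=4G_e\sin^2(\theta/2)$. We impose $|\theta|\le\bar\theta_e$, where $0<\bar\theta_e<\arctan(1/\rho_e)$. On this range, $x_e$ and $y_e$ are increasing, so the angle limit is a box constraint on the flow.

For a line oriented so that its angle $\theta_e$ is nonnegative, let $t_e=\tan(\theta_e/2)$ and $\tau_e=\rho_et_e$. Its *gain* and its *loading index* are

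$$\alpha_e=\frac{1-\tau_e}{1+\tau_e},\qquad \nu_e=\frac{t_e^2+\tau_e^2}{1-\tau_e^2}.\tag{2}$$

By (1), $y_e(\theta_e)=\alpha_ex_e(\theta_e)$, so $\alpha_e$ is the gain used in [3]. The angle restriction gives $2\tau_e<1-t_e^2$, and hence $\nu_e<1$. For small angles, $\nu_e\approx(1+\rho_e^2)\theta_e^2/4$. For example, a line with $\rho_e=1$ and $\theta_e=0.1$ loses about 9.5% of its input, yet has $\nu_e\approx0.005$.

### 2.2. Security-Constrained Economic Dispatch

Bus $i$ has a load $d_i\ge0$ and a DER with output $P_i\in[0,\overline P_i]$, where $\overline P_i=0$ is allowed. The generation cost is

$$f(P)=\sum_i f_i(P_i),\qquad f_i(P_i)=\int_0^{P_i}c_i(p)\,dp,$$

where each marginal cost $c_i$ is nondecreasing and takes values in $[0,L]$. An *operating point* is a pair $(P,\theta)$ that satisfies the DER and line limits together with

$$P_i-d_i=\sum_{e\text{ out of }i}x_e(\theta_e)-\sum_{e\text{ into }i}y_e(\theta_e),\qquad\forall i.\tag{3}$$

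The dispatch problem with exact losses is

$$\textbf{ELD}:\quad C^*=\min\{f(P):(P,\theta)\text{ is an operating point}\}.$$

We denote a minimizer by $(P^*,\theta^*)$, and its total loss by $\Lambda^*$.

As in [3], we do not require the angles to sum to zero around cycles. On a radial network, this changes nothing. On a meshed network, $C^*$ is a lower bound on the optimum with cycle constraints, so our upper bounds also hold against that optimum.

### 2.3. Control Layer

Fix an operating point $(P,\theta)$, and orient the lines so that $\theta_e\ge0$. We write $x_e,y_e,\ell_e$ for its flows and losses, and set

$$C=f(P),\qquad \Lambda=\sum_e\ell_e,\qquad \nu=\max_e\nu_e.$$

The controller measures the gains (2) and solves the constant-gain problem, called DOD2 in [3]:

$$\textbf{CGD}:\quad\min_{P',\phi}\ f(P')+\gamma\|b(P',\phi)\|_1$$
$$\text{subject to }\ 0\le P'\le\overline P,\qquad x_e(-\bar\theta_e)\le\phi_e\le x_e(\bar\theta_e),$$

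where

$$b_i(P',\phi)=P_i'-d_i-\sum_{e\text{ out of }i}\phi_e+\sum_{e\text{ into }i}\alpha_e\phi_e.$$

We assume that the penalty weight is $\gamma=\Gamma L$ with $\Gamma\ge1$; the penalty need not be exact.

Since $b(P,x)=0$, the optimal value of CGD is at most $C$. We write it as $C-\Delta$, and call $\Delta\ge0$ the *residual*. The operating point is *self-consistent* if $\Delta=0$. This holds whenever the controller returns the set-points $P$ that are already in place.

Given nodal prices $\pi\in\mathbb R^n$, define for each bus $i$ and each line $e=(i,j)$

$$\sigma_i=\int_0^{P_i}[c_i(p)-\pi_i]^+dp+\int_{P_i}^{\overline P_i}[\pi_i-c_i(p)]^+dp,\qquad \sigma_e=\max_{\phi_e}\,(\alpha_e\pi_j-\pi_i)(\phi_e-x_e),$$

where $[z]^+=\max(z,0)$, and $\phi_e$ ranges over its box. These quantities are nonnegative.

**Lemma 1.** $\Delta=\min_{\pi\in[0,\gamma]^n}\big(\sum_i\sigma_i+\sum_e\sigma_e\big)$.

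*Proof.* We have $\gamma\|b\|_1=\max_{\pi\in[-\gamma,\gamma]^n}(-\pi^\top b)$. By the minimax theorem and $b(P,x)=0$,

$$\Delta=\min_{\pi\in[-\gamma,\gamma]^n}\ \max_{P',\phi}\ \big[f(P)-f(P')+\pi^\top\big(b(P',\phi)-b(P,x)\big)\big].$$

The inner problem separates, and its value is $\sum_i\sigma_i+\sum_e\sigma_e$ because each $c_i$ is monotone. Replacing $\pi$ by $[\pi]^+$ does not increase $\sigma_i$, since $c_i\ge0$. It multiplies $\alpha_e\pi_j-\pi_i$ by a number in $[0,1]$, so it does not increase $\sigma_e$ either. □

In particular, the one-sided penalty proposed in [3] gives the same residual, since it amounts to restricting $\pi$ to $[0,\gamma]^n$. The next proposition shows that self-consistent points exist when, for example, load shedding is counted as generation with marginal cost $L$.

**Proposition 1.** Suppose that the marginal costs lie in $[L/\kappa,L]$ and that $\overline P_i\ge d_i$ for all $i$. Then, a self-consistent operating point exists for every $\Gamma\ge1$.

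*Proof.* For $\pi\in[L/\kappa,L]^n$ and $e=(i,j)$, let $\theta_e(\pi)$ be the solution of

$$\rho_e\tan(\theta/2)=\frac{\pi_j-\pi_i}{\pi_j+\pi_i},$$

truncated to $[-\bar\theta_e,\bar\theta_e]$. Let $D_i(\pi)$ be the output that (3) requires at these angles. Let $S_i(\pi_i)$ be the interval of maximizers of $\pi_ip-f_i(p)$ over $[0,\overline P_i]$. By Kakutani's fixed-point theorem, there is a pair $(\pi,P)$ such that, for all $i$, $P_i\in S_i(\pi_i)$ and $\pi_i$ is the projection of $\pi_i+D_i(\pi)-P_i$ onto $[L/\kappa,L]$.

If $D_i<P_i$, then $\pi_i=L/\kappa$. Bus $i$ then only exports, so $D_i\ge0$, and also $0\in S_i$. If $D_i>P_i$, then $\pi_i=L$. Bus $i$ then only imports, so $D_i\le d_i\le\overline P_i$, and also $\overline P_i\in S_i$. In all cases $D_i\in S_i$, so $(D(\pi),\theta(\pi))$ is an operating point with $\sigma_i=0$.

After reorientation, each line has either $\alpha_e\pi_j=\pi_i$, or $\alpha_e\pi_j>\pi_i$ and $\theta_e=\bar\theta_e$. Hence $\sigma_e=0$, and Lemma 1 gives $\Delta=0$. □

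## 3. Cost of Dispatch with Constant Gains

In this section, we derive one comparison inequality and specialize it in three ways. Throughout, $(P,\theta)$ is an arbitrary operating point, and $\pi$ attains the minimum in Lemma 1.

### 3.1. Price Distortion Approach

We begin with a single line and drop its index. Let it operate at an angle $\theta>0$, and let primes denote quantities at another angle $\theta'$. Put

$$u=\frac{\sin(\theta'/2)}{\sin(\theta/2)},\qquad k=\frac{\cos(\theta'/2)}{\cos(\theta/2)}.$$

Then, $k^2=1+t^2(1-u^2)$, and (1) gives

$$\ell'=u^2\ell,\qquad x'=\frac{\ell u}{2\tau}(k+\tau u),\qquad y'=\frac{\ell u}{2\tau}(k-\tau u).\tag{4}$$

The next lemma bounds the profit from changing the angle when power is priced at $\psi_i^2$ and $\psi_j^2$ at the two ends.

**Lemma 2.** Consider a line with angle $\theta>0$, gain $\alpha$ and loading index $\nu$. Let $\psi_i\ge\alpha\psi_j\ge0$, and set

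$$a=\frac{\psi_i-\alpha\psi_j}{1-\alpha},\qquad q=\frac{\psi_i+\psi_j}{2}.$$

Then, for every $\theta'$,

$$\psi_j^2(y'-y)-\psi_i^2(x'-x)\le a^2\ell+\nu q(2a+\nu q)\min\{\ell,\ell'\}.\tag{5}$$

*Proof.* Write $\psi_i=q-S\tau$ and $\psi_j=q+S\tau$. Then, $a=q-S$ by (2). By (4),

$$\psi_j^2y'-\psi_i^2x'=\ell\,\big[2qSuk-u^2(q^2+S^2\tau^2)\big].$$

At $u=k=1$, the bracket equals $S^2(1-\tau^2)-a^2$. Thus, the left side of (5) equals $\ell(a^2+E)$, where

$$E=2qSuk-q^2u^2-S^2N,\qquad N=1-\tau^2+\tau^2u^2.$$

If $u^2\ge1$, then $k^2\le1\le N$. Hence $E\le-(qu-Sk)^2\le0$, and (5) holds.

Now let $u^2<1$. From $(1+\nu)(1-\tau^2)=1+t^2$, we obtain $(1+\nu)N=k^2+\nu u^2$. Therefore,

$$\begin{aligned}\nu q(2a+\nu q)u^2-E&=(1+\nu)^2q^2u^2-2qSu(k+\nu u)+S^2N\\&=\frac{\big(Sk-(1+\nu)qu\big)^2+\nu\big(Su-(1+\nu)qu\big)^2}{1+\nu}\ \ge0.\end{aligned}$$

Since $\ell'=u^2\ell$, this proves (5). □

Call $\psi:[0,\gamma]\to[0,\infty)$ a *price map* if $\psi$ is nondecreasing, $\psi(p)/p$ is nonincreasing for $p>0$, and $\lambda=\psi^2$ is Lipschitz with some constant $K$. Define the distorted cost

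$$F(P)=\sum_i\int_0^{P_i}\lambda(c_i(p))\,dp.$$

For a line $e=(i,j)$ with $\theta_e>0$, let

$$a_e=\frac{\psi(\alpha_e\pi_j)-\alpha_e\psi(\pi_j)}{1-\alpha_e}\ \ge0,$$

and let $a_e=0$ if $\theta_e=0$. The definition gives the following rule:

$$a_e\le a\quad\text{if }\psi(0)\le a\text{ and }(\psi(p)-a)/p\text{ is nondecreasing for }p>0.\tag{6}$$

**Proposition 2.** Let $\psi$ be a price map, and let $\eta=\nu\psi(\gamma)$. Then, for every operating point $(P',\theta')$,

$$F(P)-F(P')\le\sum_e\Big[a_e^2\ell_e+\eta(2a_e+\eta)\min\{\ell_e,\ell_e'\}\Big]+K\Delta.\tag{7}$$

*Proof.* Since $\lambda$ is nondecreasing and $K$-Lipschitz,

$$\int_{P_i}^{P_i'}\big[\lambda(\pi_i)-\lambda(c_i(p))\big]dp\le K\sigma_i,$$

whichever of $P_i$ and $P_i'$ is larger. Summing over the buses gives

$$F(P)-F(P')\le\sum_i\lambda(\pi_i)(P_i-P_i')+K\sum_i\sigma_i.$$

By (3), the first sum on the right is the sum, over all lines $e=(i,j)$, of

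$$\Big[\lambda(\pi_j)(y_e'-y_e)-\lambda(\alpha_e\pi_j)(x_e'-x_e)\Big]+\big(\lambda(\alpha_e\pi_j)-\lambda(\pi_i)\big)(x_e'-x_e).$$

The last term equals $(\alpha_e\pi_j-\pi_i)(x_e'-x_e)$ times a number in $[0,K]$. Since $x_e'$ lies in its box, this term is at most $K\sigma_e$.

If $\theta_e=0$, the bracket equals $-\lambda(\pi_j)\ell_e'\le0$. Otherwise, we bound it by Lemma 2, with $\psi_i=\psi(\alpha_e\pi_j)$ and $\psi_j=\psi(\pi_j)$, and use $\nu_eq\le\eta$. Lemma 1 completes the proof. □

**Remark 1.** The choice $\psi(p)=\sqrt p$ leaves the prices undistorted, and corresponds to the routing argument of [9, 10]. It gives $a_e\le\sqrt{\pi_j}/2$, and hence $C-C^*\le(\frac12+\nu)^2\gamma\Lambda+\Delta$. This charges the losses at $\gamma$ rather than $L$, and says nothing about $C/C^*$ when $\gamma\Lambda\ge4C$.

### 3.2. A Bound from Measured Losses

The next bound uses no information about the size or topology of the network.

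**Proposition 3.** Every operating point with $C>0$ satisfies

$$C^*\ge\frac{C}{1+L\Lambda/(4C)}-\nu\Gamma(1+\nu\Gamma)L\Lambda-2\Gamma\Delta.\tag{8}$$

In particular, $C-C^*\le(\frac12+\nu\Gamma)^2L\Lambda+2\Gamma\Delta$.

*Proof.* Scale the costs so that $L=1$. For $0<a\le1/2$, let $p_0=a^2/(1-a)^2$, and define the continuous function

$$\psi(p)=\begin{cases}\sqrt p,&0\le p\le p_0,\\ a+(1-a)p,&p_0\le p\le1,\\ p,&1\le p\le\Gamma.\end{cases}$$

This is a price map with $K=2\Gamma$ and $\eta=\nu\Gamma$. The function $(\psi(p)-a)/p$ is nondecreasing on the first piece because $\sqrt{p_0}\le2a$. It is constant on the second piece and increasing on the third. Thus, $a_e\le a$ by (6).

Next, we claim that

$$4a(1-a)p\le\lambda(p)\le p,\qquad 0\le p\le1.$$

This is clear on the first piece. On the second, the left inequality is the arithmetic–geometric mean inequality, and the right one follows from

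$$a+(1-a)p-\sqrt p=(1-\sqrt p)\big(a-(1-a)\sqrt p\big)\le0.$$

Hence, $F(P)\ge4a(1-a)C$ and $F(P^*)\le C^*$. Since $2a_e\le1$, (7) gives

$$C^*\ge4aC-a^2(4C+\Lambda)-\nu\Gamma(1+\nu\Gamma)\Lambda-2\Gamma\Delta.$$

Taking $a=2C/(4C+\Lambda)$ yields (8), and taking $a=1/2$ yields the second claim. □

### 3.3. A Bound from the Spread of Marginal Costs

When the marginal costs are bounded away from zero, the losses can be eliminated from the bound. To this end, we charge the loss on each line to the DERs that supply it.

**Proposition 4.** Suppose that the marginal costs lie in $[L/\kappa,L]$. Then, every operating point satisfies

$$C\le\frac{1+\sqrt\kappa}{2}\Big[(1+\nu\Gamma\sqrt\kappa)^2C^*+3\Gamma\Delta\Big].\tag{9}$$

If it is self-consistent, then also

$$C\le9\max\{\sqrt\kappa,\ \nu\Gamma\kappa\}\,C^*.\tag{10}$$

*Proof.* Scale the costs so that they lie in $[1,\kappa]$; then $\gamma=\Gamma\kappa$. For $r\ge\sqrt\kappa$, let $a=r/(1+r)$, and define

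$$\psi(p)=\max\Big\{\frac{r+p}{1+r},\ \frac pr\Big\},\qquad\chi(p)=\psi(p)-\frac pr=a\Big[1-\frac p{r^2}\Big]^+.$$

Then, $\psi$ is a price map, and $a_e\le a$ by (6). The function $\chi$ is nonnegative, nonincreasing and $r^{-2}$-Lipschitz.

For each line $e=(i,j)$, we have $y_e=\alpha_ex_e$, and therefore

$$a_e\ell_e=x_e\chi(\alpha_e\pi_j)-y_e\chi(\pi_j)\le x_e\chi(\pi_i)-y_e\chi(\pi_j)+r^{-2}x_e[\pi_i-\alpha_e\pi_j]^+.$$

Taking $\phi_e=0$ in the definition of $\sigma_e$ shows that $x_e[\pi_i-\alpha_e\pi_j]^+\le\sigma_e$. Summing over the lines, and using (3) and $d_i\ge0$, we obtain

$$\sum_ea_e\ell_e\le\sum_i\chi(\pi_i)P_i+r^{-2}\sum_e\sigma_e.$$

Moreover, $\chi(\pi_i)\le\chi(c)+r^{-2}[c-\pi_i]^+$ for every $c\ge0$. Together with $a_e\le a\le1$ and Lemma 1, this gives

$$\sum_ea_e^2\ell_e\le a\sum_i\int_0^{P_i}\chi(c_i(p))\,dp+r^{-2}\Delta.\tag{11}$$

For $1\le c\le r^2$, the function $\psi$ is the chord of $\sqrt c$, so $\lambda(c)\le c$. Thus, $F(P^*)\le C^*$. On the same interval,

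$$\lambda(c)-a\chi(c)=\frac{c\,(2r+c+1)}{(1+r)^2}\ge\frac{2c}{1+r}.\tag{12}$$

Finally, $\Lambda^*\le\sum_iP_i^*\le C^*$. We apply (7) with $P'=P^*$, bound $\min\{\ell_e,\ell_e'\}$ by $\ell_e'$, and use (11) and (12). The result is

$$\frac{2C}{1+r}\le(1+\eta)^2C^*+(K+r^{-2})\Delta.$$

For $r=\sqrt\kappa$, we have $\psi(\gamma)=\Gamma\sqrt\kappa$ and may take $K=2\Gamma$, which gives (9). For $r=\max\{\sqrt\kappa,\nu\gamma\}$, we have $1\le r\le\gamma$. Then, $\psi(\gamma)\le2\gamma/r$ and $\eta\le2$, which gives (10). □

### 3.4. Square-Root Correction

For the price map $\psi(p)=p/\sqrt L$, all the $a_e$ vanish. Thus, up to a term of order $\nu^2$, a self-consistent point minimizes the cost whose marginals are $c_i^2/L$. In other words, constant gains square the marginal costs. This plays the role of the potential function of [7], and it suggests a correction that each DER can apply without knowing the network.

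**Proposition 5.** Let the controller solve CGD with the marginal costs $\tilde c_i=\sqrt{Lc_i}$, and let $\tilde\Delta$ be the residual of an operating point in that problem. Then, its true cost satisfies

$$C-C^*\le\nu^2\Gamma^2L\min\{\Lambda,\Lambda^*\}+2\Gamma\tilde\Delta.\tag{13}$$

*Proof.* The functions $\tilde c_i$ are nondecreasing with values in $[0,L]$. Apply Proposition 2 to them, with $\psi(p)=p/\sqrt L$ and $P'=P^*$. Then, $F=f$, $a_e=0$, $\eta^2=\nu^2\Gamma^2L$ and $K=2\Gamma$. □

If all marginal costs equal $L$, the objective is loss minimization and $\tilde c_i=c_i$. In this case, (13) shows that every self-consistent point has $\Lambda\le(1+\nu^2\Gamma^2)\Lambda^*$. Thus, for small $\nu\Gamma$, the model of [3] minimizes losses almost exactly, and its leading error comes from differences among marginal costs.

To illustrate, suppose that a self-consistent point has $\nu=0.005$, $\Gamma=1.25$ and $L\Lambda=0.1C$. Proposition 3 bounds the excess cost by 2.6% of $C$. With the correction and the same figures, Proposition 5 bounds it by $4\times10^{-6}\,C$.

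## 4. Worst-Case Examples

In this section, we show that the bounds of Section 3 are sharp.

For $X>Y>0$, an *$(X,Y)$-feeder* is a path of $m$ lines with common values of $t_e$ and $\tau_e$, operated so that power $X$ enters and power $Y$ leaves. Its internal buses have no loads or DERs. To build one, choose $\tau$ so that $\alpha^m=Y/X$, and choose $t>0$ with $2\tau<1-t^2$. Then, set $\rho_e=\tau/t$, scale each admittance to carry the required flow, and take $\bar\theta_e>\theta_e$. Prices that grow by the factor $1/\alpha$ from bus to bus give $\sigma_e=0$ along the feeder.

For large $m$, the choice $t^2=\bar\nu-(1+\bar\nu)\tau^2$ gives any prescribed loading index $\bar\nu\in(0,1/2]$. The choice $t=\tau$, with $\bar\theta_e=\pi/5$, gives $\nu_e\to0$ as $m\to\infty$; we call such feeders *fine*.

By (2) and (4), each line satisfies, for $\theta'>0$,

$$\frac1{y'}-\frac1{x'}=\frac{1/y-1/x}{1+\nu_e(1-u^2)}.\tag{14}$$

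Let $H=1/Y-1/X$. If the feeder instead delivers $Y'=(1-\epsilon)Y$, with $0\le\epsilon<1$, its input $X'$ satisfies

$$\frac1{Y'}-\frac1{X'}\le\frac{H}{1+\nu_e\epsilon}\le H.\tag{15}$$

Indeed, every angle decreases and every gain increases, so $y'/y\le1-\epsilon$ on every line. Since $k\ge1\ge u$, (4) gives $u\le y'/y$. Hence $1-u^2\ge\epsilon$, and summing (14) along the path proves (15).

We also need to increase the flow on a fine feeder. As $m\to\infty$, (4) shows that $y'/y\to u$ uniformly for $u\in[0,2]$. Summing (14) upstream from the receiving end then gives

$$X'\to\frac{Y'}{1-HY'},\tag{16}$$

provided that this limit lies in $(0,2X)$.

Let $R(\kappa,\Gamma,\bar\nu)$ denote the supremum of $C/C^*$ over all networks with positive total load and marginal costs in $[L/\kappa,L]$, and over all their self-consistent points with $\nu\le\bar\nu$.

**Proposition 6.** For $\kappa\ge1$, $\Gamma\ge1$ and $0<\bar\nu\le1/2$,

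$$\max\Big\{\frac{1+\sqrt\kappa}2,\ \frac{\bar\nu\Gamma\kappa}{202}\Big\}\le R(\kappa,\Gamma,\bar\nu)\le9\max\{\sqrt\kappa,\ \bar\nu\Gamma\kappa\},$$

and $R(\kappa,\Gamma,\bar\nu)\to(1+\sqrt\kappa)/2$ as $\bar\nu\to0$. The first lower bound holds on radial networks.

*Proof.* The upper bound is (10), and the limit follows from (9) and the first lower bound. Scale the costs so that $L=\kappa$.

*First lower bound.* We may assume $\kappa>1$. Take a fine $(1,1/\kappa)$-feeder, so that $H=\kappa-1$. Place a large DER with marginal cost 1 at its head. At its tail, place a load $1/\kappa$ and a large, idle DER with marginal cost $\kappa$. Prices running from 1 to $\kappa$ show that this point is self-consistent, and $C=1$.

By (15), the feeder can deliver $1/(\kappa+\sqrt\kappa)$ from an input of at most $1/(1+\sqrt\kappa)$. Supplying the remainder at the tail gives

$$C^*\le\frac1{1+\sqrt\kappa}+1-\frac{\kappa}{\kappa+\sqrt\kappa}=\frac2{1+\sqrt\kappa}.$$

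*A pair of feeders.* Join bus 1 to bus 2 by two $(1,\frac12)$-feeders, so that $H=1$ for each. Feeder A has loading index $\bar\nu$, and feeder B is fine. Put

$$\epsilon=\bar\nu/16,\qquad h=\bar\nu^2/200,\qquad w=\frac{1+\epsilon}{1-\epsilon}.$$

Let A deliver $(1-\epsilon)/2$ and B deliver $(1+\epsilon)/2+h$. Since $\epsilon\le1/32$ and $\bar\nu\epsilon\le1/64$, (15) gives

$$X_A'\le\Big(w+\frac{\bar\nu\epsilon}{1+\bar\nu\epsilon}\Big)^{-1}\le\frac1w-0.85\,\bar\nu\epsilon.$$

By (16), $X_B'$ tends to a limit that is at most $w+4.3h$. Also, $w+1/w\le2+4.01\epsilon^2$. The limiting total input is therefore at most $2-0.015\bar\nu^2$. Hence, if B is fine enough,

$$\text{the pair can deliver }1+h\text{ from an input of at most }2-\bar\nu^2/100.\tag{17}$$

*Second lower bound.* We may assume $\gamma=\Gamma\kappa\ge2$, since otherwise the bound is below 1. Add a bus 3, joined to bus 2 by a fine $(\bar\nu\gamma,\bar\nu)$-feeder. Place a DER of capacity 2 at bus 1 and a large DER at bus 3, both with marginal cost 1. Place a load $1+\bar\nu$ at bus 2. The prices $\gamma/2$, $\gamma$ and 1 at buses 1, 2 and 3 show that this point is self-consistent, and $C=2+\bar\nu\gamma$.

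By (17), the third feeder need only deliver $\bar\nu-h$. It has $H<1/\bar\nu$, so by (15) its input is then at most $\bar\nu^2/h=200$. Thus, $C^*\le202$. □

The same constructions show that Propositions 3 and 5 are sharp.

**Proposition 7.** Let $0<\bar\nu\le1/2$.

(a) For every $\omega>0$, some radial network has a self-consistent point with $\Gamma=1$, $\nu\le\bar\nu$, $L\Lambda/C=\omega$ and $C^*\le C/(1+\omega/4)$.

(b) Some network has a point that is self-consistent for the corrected costs, with $\Gamma=2$, $\nu=\bar\nu$ and $C-C^*\ge\nu^2L\Lambda/100$.

*Proof.* (a) Let $L=1$ and $\beta=2/(2+\omega)$, and take a fine $(1,\beta)$-feeder. At its head, place a large DER whose marginal cost is 0 up to output $1/2$, and $\beta$ thereafter. At its tail, place a load $\beta$ and a large, idle DER with marginal cost 1. Prices running from $\beta$ to 1 show that this point is self-consistent. It has $C=\beta/2$ and $\Lambda=1-\beta$, so $L\Lambda/C=\omega$.

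By (15), the feeder can deliver $\beta/(1+\beta)$ from an input of at most $1/2$, which is free. Hence,

$$C^*\le\frac{\beta^2}{1+\beta}=\frac{C}{1+\omega/4}.$$

(b) Take the pair of feeders alone. Place a DER of capacity 2 and marginal cost $L=1$ at bus 1, and a load 1 at bus 2. The correction leaves this cost unchanged, and the prices 1 and 2 show self-consistency. Here $C=2$ and $\Lambda=1$. Reducing the delivery of B by $h$ in (17) gives $C^*\le2-\bar\nu^2/100$. □

The radial examples are solutions of the AC active power flow equations. The pair of feeders contains a cycle, so the lower bounds that use it are statements about the network flow model only.

## 5. Conclusion

We have bounded the cost of dispatching with measured line gains, for unit voltage magnitudes and in the network flow model. As the loading of individual lines vanishes, the worst-case cost ratio of a self-consistent dispatch is exactly $(1+\sqrt\kappa)/2$, regardless of the topology and the capacity limits. Reporting square roots of marginal costs reduces the excess cost to order $\nu^2$ times the value of the losses, and requires no change to the distributed solver.

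We have not shown that repeatedly measuring the gains and solving CGD converges; our bounds apply to whichever operating point is reached, through its residual. It also remains open whether the term $\nu\Gamma\kappa$ is needed on radial networks, and how the bounds change when voltage magnitudes differ.
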